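\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}

\title{\LARGE \bf Sampling Limits for Stabilization of Linear Plants\\ With an Unknown Odd Input Nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scheinker and Scheinker \cite{SS} stabilize systems whose control enters through an unknown odd nonlinearity, using a dither that is fast enough for the system at hand. We ask when one fixed sampling period can serve a whole class of such nonlinearities. The plant is a known, controllable, single-input linear system with only unstable poles. Its state is sampled exactly, and the controller is any deterministic causal law with zero-order hold. The answer depends on whether a power series with constant term $1$ and coefficients in $\{-1,0,1\}$ vanishes at the reciprocals of the sampled poles. If none does, every controller is defeated by a smooth odd nonlinearity whose slope lies in a positive range fixed by the plant. For almost every plant that has order two or at most one real pole, the converse holds: if such a series exists, one controller drives the state to zero for all these nonlinearities, whatever the slope range, and for all polynomials of odd degree. For unstable oscillators the limit is therefore, up to a null set, the Mandelbrot set of Barnsley and Harrington, and slightly slower sampling can restore stabilizability. In every order, a controller exists when the product of the sampled poles has modulus below $2$, and this constant is sharp.
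\end{abstract}

\section{Introduction}

\paragraph*{Motivation}
Extremum seeking (ES) can act as the stabilizing feedback for an unstable system with unknown control direction \cite{SK}. Scheinker and Scheinker \cite{SS} carried this idea over to controls that enter through odd polynomials. They also proposed an extension to continuous odd functions by approximation, and studied the damage done by even terms. Their guarantee holds above a dither frequency $\omega^\star$ that depends on the unknown system, as do recent guarantees such as \cite{GD}. A digital controller, however, has a fixed update rate. Can the dependence on the nonlinearity be removed, by ES or by any other method, and how low can the rate then be?

Limits of this kind go back to Xie and Guo \cite{XG}, who found the largest Lipschitz uncertainty in the drift of a first-order system that feedback can handle. Later work treats sampled data \cite{XuG}, vector-valued systems \cite{Liu1}, and an unknown constant input gain \cite{Liu2}. Actuator nonlinearities of known parametric form can be inverted adaptively \cite{TK}. We know of no published limit for an odd input nonlinearity of unknown form. The set that turns out to govern this problem has been studied in fractal geometry \cite{BH,Bandt,ShSo,CKW}.

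\paragraph*{Results of the paper}
Consider $\dot x=Fx+g\,h(u)$, where $x\in\R^n$, $u\in\R$, and $h$ is unknown. Holding $u$ constant over periods of length $T$ gives
\begin{equation}
x_{t+1}=Ax_t+b\,h(u_t),\qquad A=e^{FT},\quad b=\int_0^Te^{Fs}g\,ds. \label{sys}
\end{equation}
Throughout, a \emph{plant} is a controllable real pair $(A,b)$ with all eigenvalues outside the unit circle. A \emph{controller} is any deterministic rule that computes $u_t$ from $(A,b)$ and $x_0,\dots,x_t$. The decisive condition is
\begin{equation}
b+\sum_{j\ge1}c_jA^{-j}b=0\quad\text{for some }c_j\in\{-1,0,1\}. \label{cond}
\end{equation}
It says that the response to one pulse can be kept bounded by later pulses of the same size. Oddness lets a controller produce such pulses without knowing $h$.

Theorem \ref{lower} shows that (\ref{cond}) is necessary: when it fails, there is an $L$ such that no controller keeps the state bounded for all smooth odd $h$ with $1\le h'\le L$. Theorems \ref{upper} and \ref{null} show that (\ref{cond}) is sufficient for almost every plant that has order two or at most one real eigenvalue. The controller needs no slope bounds and tolerates bounded disturbances and lower-order even terms. For almost every oscillator, Theorem \ref{cont} extends sufficiency, without disturbances, to all continuous odd $h$ of at least linear growth.

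\paragraph*{Application to the choice of sampling period}
Suppose the sampled pair is a plant. For the class of nonlinearities defined below,
\begin{equation}
T\operatorname{tr}F<\ln2\ \text{ is sufficient},\qquad
T\operatorname{tr}F\le\tfrac12\ln\big(e(n+1)\big)\ \text{ is necessary}. \label{period}
\end{equation}
The lower bound applies to every deterministic zero-order-hold implementation of ES. It does not contradict \cite{SS}, where the frequency is chosen after the system.

\section{Background}

Let $\mathcal H_L$ be the set of smooth odd functions with $1\le h'\le L$. Let $\mathcal H$ be the set of continuous functions such that, as $U\to+\infty$,
\begin{itemize}
\item[(H1)] $\liminf |h(U)|/U>0$;
\item[(H2)] $h(U)+h(-U)=o(|h(U)|)$;
\item[(H3)] for some $L=L(h)$ and all large $U$, $h$ is Lipschitz on $[-U,U]$ with constant $L|h(U)|/U$.
\end{itemize}
The class $\mathcal H$ contains $\pm\mathcal H_L$ for every $L$, all polynomials of odd degree, and deadzones such as $\operatorname{sgn}(u)\max(|u|-\frac12,0)^2$. Saturation must be excluded, since a bounded input cannot stabilize a plant globally.

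A \emph{word} of length $N$ is a polynomial $p(\lambda)=\lambda^{N-1}+c_1\lambda^{N-2}+\dots+c_{N-1}$ with $c_j\in\{-1,0,1\}$. To \emph{apply $p$ at amplitude $u$} is to use the inputs $u,c_1u,\dots,c_{N-1}u$. For odd $h$ this dither reveals $h(u)$ and moves the state from $x$ to
\begin{equation}
A^Nx+h(u)\,p(A)b. \label{word}
\end{equation}
Define two sets of plants,
\[
\mathcal C=\{(A,b):\ (\ref{cond})\text{ holds}\},\qquad
\mathcal O=\Big\{(A,b):\ \inf_{\text{words }p}|p(A)b|=0\Big\}.
\]
The left side of (\ref{cond}) ranges over a compact set, which contains $A^{1-N}p(A)b$ for every word $p$ of length $N$. Hence $\mathcal O\subset\mathcal C$.

Let $\mathcal B$ be the set of series $1+\sum_{j\ge1}c_jz^j$ with $c_j\in\{-1,0,1\}$. Their zeros in the unit disc form the Barnsley--Harrington set $\mathcal M$, which is closed in the disc \cite{BH,CKW}. We use the following known facts.

\begin{theorem}\label{known}\leavevmode
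\begin{itemize}
\item[(i)] \cite[Prop.~2.3]{ShSo} A plant lies in $\mathcal C$ if and only if some $f\in\mathcal B$ vanishes at the reciprocal of each eigenvalue, to at least its multiplicity. This holds if and only if the compact set $E=\{\sum_{j\ge1}e_jA^{-j}b:\ e_j\in\{0,1\}\}$ is connected.
\item[(ii)] (See \cite{BBBP}.) If $z_1,\dots,z_k$ are zeros of some $f\in\mathcal B$, counted with multiplicity, then $\prod|z_i|^{-1}\le(1+1/k)^{k/2}\sqrt{k+1}$.
\item[(iii)] Let $E\subset\C$ be compact and connected. If $v\in E-E$, then $v/k\in E-E$ for every integer $k\ge1$ \cite{Hopf}. If $E$ does not lie in a line, then $E-E$ has an interior point \cite{KS}.
\item[(iv)] \cite[Ch.~IV]{Saks} At almost every point $\zeta$ of a measurable set $G\subset\R^n$, the ratio $\operatorname{vol}(G\cap R)/\operatorname{vol}R$ tends to $1$ as the diameter of the axis-parallel box $R\ni\zeta$ tends to $0$.
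\end{itemize}
\end{theorem}

Part (ii) is Jensen's inequality $\prod(s/|z_i|)\le(1-s^2)^{-1/2}$ at $s^2=k/(k+1)$.

\section{The Main Results}

\begin{theorem}\label{lower}
Let $(A,b)$ be a plant outside $\mathcal C$. There is an $L=L(A,b)$ such that, for every controller and every $x_0\ne0$, some $h\in\mathcal H_L$ makes the trajectory of (\ref{sys}) unbounded.
\end{theorem}

\begin{proof}
We build $h$ as a staircase. Whenever the controller reaches an input large enough to matter, we insert a much larger step just below that input and hide its exact position.

\emph{Constants.} Put $Z=A^{-1}$ and choose a norm with $\rho=\|Z\|<1$ and $|b|=1$. Let $\gamma>0$ be the minimum norm of the left side of (\ref{cond}), and choose $N$ with $\sum_{j>N}\rho^j\le\gamma/2$. Then
\begin{equation}
\Big|\sum_{j\ge0}d_jZ^jb\Big|\ge\frac\gamma2
\quad\text{if }d_0=\pm1,\ \ d_1,\dots,d_N\in\{-1,0,1\},\ \text{ and all }|d_j|\le1. \label{gap}
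\end{equation}
Fix $\beta\in(1,1/\rho)$ and set
\[
Q=\frac1{1-\beta\rho},\qquad \delta=\frac{\gamma}{4Q},\qquad
\Lambda=\frac{\beta+1+4/\delta}{\delta},\qquad
L=1+\frac{2^{N+1}\beta\Lambda}{\beta-1}.
\]
Note that $\delta\Lambda>\max(2,\beta)$.

Suppose the trajectory from $x_0$ is bounded for every $h\in\mathcal H_L$. The inputs are then bounded, because $|u_t|\le|h(u_t)|=|x_{t+1}-Ax_t|$. They are not all zero, because $A^tx_0$ is unbounded. Since $Z^kx_{t+k}\to0$, we also have
\begin{equation}
Ax_t=-\sum_{j\ge0}h(u_{t+j})Z^jb. \label{back}
\end{equation}

\emph{Induction.} Start with $h_0(u)=u$. Given $h_{k-1}\in\mathcal H_L$, let $(x_t,u_t)$ be its closed-loop trajectory. Let $t_k$ maximize $\beta^{-t}|u_t|$ and put $a_k=|u_{t_k}|>0$. We will set
\[
h_k=h_{k-1}+\Lambda a_k\phi_k,
\]
where $\phi_k$ is smooth, odd and nondecreasing, equals $0$ on $[0,a_k/\beta]$, and equals $1$ on $[a_k,\infty)$. We will show that $h_k\in\mathcal H_L$ and that
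\begin{equation}
t_{k+1}>t_k,\qquad a_{k+1}\ge\delta\Lambda a_k. \label{grow}
\end{equation}

Assume this for all smaller indices. Then $\Lambda\sum_{i<k}a_i\le2a_k/\delta$, so
\begin{equation}
|h_{k-1}(u)|\le|u|+2a_k/\delta. \label{old}
\end{equation}
The choice of $t_k$ gives $|u_{t_k+j}|\le\beta^ja_k$. By (\ref{back}) and (\ref{old}),
\begin{equation}
|Ax_{t_k}|\le Q(1+2/\delta)a_k. \label{state}
\end{equation}
It also gives $|u_t|\le a_k/\beta$ for $t<t_k$. Thus replacing $h_{k-1}$ by $h_k$ changes neither $x_t$ nor $u_t$ for $t\le t_k$.

\emph{Hiding the step.} On the positive axis, $\phi_k$ will rise from $0$ to $1$ inside an open interval $I$. Begin with $I=(a_k/\beta,a_k)$ and run the new closed loop at times $t_k,\dots,t_k+N$. If the current input $u$ has $|u|\in I$, replace $I$ by the longer component of $I\setminus\{|u|\}$. The value $\phi_k(u)\in\{0,\operatorname{sgn}u\}$ is now the same for every choice of $\phi_k$ that rises inside $I$. Hence the next state and input are determined.

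There are at most $N$ replacements, so at the end $|I|\ge2^{-N}(1-1/\beta)a_k$. Choose $\phi_k$ rising inside $I$ with slope at most $2/|I|$. Since $a_k/\beta$ exceeds all earlier $a_i$, different steps rise on disjoint intervals. Therefore $h_k\in\mathcal H_L$.

\emph{The controller must raise its input.} Let $u'_t$ be the closed-loop inputs for $h_k$. By construction, (\ref{gap}) applies to $d_j=\phi_k(u'_{t_k+j})$. Suppose $|u'_{t_k+j}|\le\beta^j\delta\Lambda a_k$ for all $j\ge0$. Then (\ref{back}) for $h_k$, together with (\ref{old}) and (\ref{state}), gives
\[
\frac\gamma2\Lambda a_k\le|Ax_{t_k}|+\sum_{j\ge0}\rho^j|h_{k-1}(u'_{t_k+j})|
\le Q\,(1+4/\delta+\delta\Lambda)\,a_k.
\]
As $\gamma=4Q\delta$, this says $\delta\Lambda\le1+4/\delta$, which is false. Hence
\[
\max_t\beta^{-t}|u'_t|>\delta\Lambda\,\beta^{-t_k}a_k.
\]
For $t\le t_k$ we have $\beta^{-t}|u'_t|\le\beta^{-t_k}a_k$. The maximum therefore occurs after $t_k$, and (\ref{grow}) follows.

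\emph{The limit.} We have $a_k\to\infty$, and all $h_i$ with $i\ge k$ agree on $[-a_k,a_k]$. So $h=\lim h_k$ lies in $\mathcal H_L$, and its closed loop agrees with that of $h_k$ through time $t_k$. Its inputs satisfy $|u_{t_k}|=a_k\to\infty$, a contradiction.
\end{proof}

For the converse we allow a disturbance,
\begin{equation}
x_{t+1}=Ax_t+b\,h(u_t)+w_t,\qquad \bar w=\sup_t|w_t|<\infty, \label{dist}
\end{equation}
and use the Euclidean norm. After applying $u_t$, the controller can \emph{record} the number $b^T(x_{t+1}-Ax_t)/|b|^2$, which is within $\nu=\bar w/|b|$ of $h(u_t)$.

A \emph{table} on $[-U,U]$ is a finite set of nodes, including $\pm U$, each with a recorded value. A \emph{request} $v\in\R$ is \emph{admissible} if it lies between the values recorded at $-U$ and $U$. The values at some two adjacent nodes then bracket $v$. To \emph{serve} the request, the controller applies the midpoint $u$ of the first such pair and adds $u$ to the table. The \emph{error} is $h(u)-v$.

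\begin{lemma}\label{bisect}
Let $h$ be continuous, with modulus of continuity $\Omega$ on $[-U,U]$. If adjacent nodes are initially at most $\Delta$ apart, every error is at most $\nu+\Omega(\Delta)$ in absolute value. Along any infinite sequence of admissible requests, the limit superior of the absolute errors is at most $\nu$.
\end{lemma}

\begin{proof}
If the chosen nodes are $d$ apart, both recorded values are within $\nu+\Omega(d)$ of $h(u)$, and hence so is $v$. Each interval is bisected at most once. Only finitely many dyadic subintervals of the initial intervals exceed any given length, so $d\to0$.
\end{proof}

\begin{theorem}\label{upper}
Let $(A,b)\in\mathcal O$. There are a controller and a constant $C$, both depending only on $(A,b)$, such that for every $h\in\mathcal H$, every $x_0$ and every bounded disturbance, the trajectory of (\ref{dist}) satisfies $\limsup|x_t|\le C\bar w$. In particular, $x_t\to0$ in (\ref{sys}).
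\end{theorem}

\begin{proof}
Choose a row vector $\kappa$ such that $\Phi=A+b\kappa$ is nilpotent. For each integer $M\ge1$, choose words $p_M,p_{M-1},\dots,p_{-M}$, in this order, so that
\begin{equation}
|A^{n_j}p_j(A)b|\le M^{-2}, \label{nested}
\end{equation}
where $n_j$ is the total length of $p_{j+1},\dots,p_M$. This is possible because $(A,b)\in\mathcal O$. Fix a sequence $M_1,M_2,\dots$ in which every positive integer occurs infinitely often.

The controller cycles through these choices in stages, as is usual in universal adaptive control \cite{Mart}. If stage $i$ begins at state $x$, put $M=M_i$ and $U=i(1+|x|)$.
\begin{enumerate}
\item For $j=-M,\dots,M$, apply $p_j$ at amplitude $jU/M$. Form a new table with these amplitudes as nodes, using the value recorded at the first step of each word.
\item Serve the requests $\kappa x_t$ while they are admissible. At the first inadmissible request, begin stage $i+1$.
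\end{enumerate}
During step 2 we have $x_{t+1}=\Phi x_t+be_t+w_t$, where $e_t$ is the error. If some stage never ends, Lemma \ref{bisect} gives $\limsup|e_t|\le\nu$, and the theorem follows.

Suppose instead that every stage ends. Fix $M$, let $i\to\infty$ through the stages with $M_i=M$, and put $H=|h(U)|$. By (H1), $H\to\infty$ and the state at the start of the stage is $o(H)$. By (H3), $|h|\le(2L+1)H$ on $[-U,U]$. With (H2) and $h(0)=o(H)$, this gives
\[
h(c\,jU/M)=c\,h(jU/M)+o(H)\qquad\text{for }c\in\{-1,0,1\},\ |j|\le M.
\]
The duration of step 1 depends only on $M$. By (\ref{word}) and (\ref{nested}), the state at its end has norm at most
\[
(2M+1)M^{-2}(2L+1)H+o(H).
\]
By Lemma \ref{bisect} and (H3), all errors in step 2 satisfy $|e_t|\le LH/M+o(H)$. Since $\Phi$ is nilpotent, there is a $\Gamma=\Gamma(A,b)$ such that every request in step 2, including the one that ends it, satisfies
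\[
|\kappa x_t|\le\Gamma\,\frac{7L+3}{M}\,H+o(H).
\]
The values recorded at $\pm U$ are $\pm h(U)+o(H)$. If $M>2\Gamma(7L+3)$ and $i$ is large, every request is therefore admissible, a contradiction.
\end{proof}

It remains to measure the gap between $\mathcal O$ and $\mathcal C$.

\begin{theorem}\label{null}
Every plant with $|\det A|<2$ lies in $\mathcal O$. The set $\mathcal C\setminus\mathcal O$ has Lebesgue measure zero among plants of order two, and among plants of any order with at most one real eigenvalue.
\end{theorem}

\begin{proof}
The first claim is the classical volume argument (compare \cite[Lemma 2.2]{ShSo}). Suppose $|p(A)b|>2\eta>0$ for all words $p$. The $2^N$ balls of radius $\eta$ centered at $\sum_{j<N}e_jA^jb$, $e_j\in\{0,1\}$, are then disjoint. They lie in $A^NB$ for a ball $B$ independent of $N$. Comparing volumes as $N\to\infty$ gives $|\det A|\ge2$.

\emph{Coordinates.} For the second claim we may assume the eigenvalues are simple. Let $\zeta=(z_i)$ list the reciprocals of the real eigenvalues and of one eigenvalue from each conjugate pair, viewed as a point of $\R^n$. The map $(A,b)\mapsto\zeta$ is locally a submersion. By controllability, $|p(A)b|$ is comparable to $\max_i|p(1/z_i)|$, uniformly in $p$. So it suffices to show, for each $\eta>0$, that
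\[
G=\Big\{\zeta:\ \text{some }f\in\mathcal B\text{ vanishes at every }z_i,\ \text{ and }\max_i|p(1/z_i)|\ge\eta\text{ for every word }p\Big\}
\]
is null. This set is relatively closed, hence measurable.

Fix $\zeta\in G$ and a series $f=\sum c_jz^j\in\mathcal B$ that vanishes at each $z_i$, to order $m_i$ say. After discarding countably many $\zeta$, we may assume $(c_j)$ is not eventually periodic. At most one real $z_i$ has even $m_i$. This needs proof only when $n=2$. In that case two multiple zeros would give $|\det A|^2\le(5/4)^2\sqrt5<4$ by Theorem \ref{known}(ii), and the plant would lie in $\mathcal O$.

\emph{Truncation.} If no real $z_i$ has even $m_i$, put $J=0$ and $f_N=\sum_{j<N}c_jz^j$. Otherwise let $z_1$ be that zero, and let $\sigma$ be the sign of $f$ on the real axis near it. Choose $J$ with $|z_1|^J\le1-|z_1|$. Since $(c_j)$ is not eventually periodic, infinitely many $N$ satisfy $\sigma c_Nz_1^N\ge0$. For these $N$ put
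\[
f_N(z)=\sum_{j<N}c_jz^j-\sigma\sum_{j=N}^{N+J-1}(\operatorname{sgn}z_1)^jz^j.
\]
Subtracting $f(z_1)=0$ gives
\begin{equation}
\sigma f_N(z_1)\le-|z_1|^N+\sum_{j\ge N+J}|z_1|^j\le0. \label{sign}
\end{equation}
In both cases $|f_N(z)-f(z)|\le2|z|^N/(1-|z|)$, and $z^{1-N-J}f_N(z)=p_N(1/z)$ for a word $p_N$.

\emph{Holes in $G$.} Put $r_i=D|z_i|^{N/m_i}$, where $D$ is a large constant. As $N\to\infty$, we have $|z/z_i|^N\to1$ uniformly on $|z-z_i|\le2r_i$. For suitable $D$ and all large $N$, it follows that $|f_N-f|<|f|$ on the circle $|z-z_i|=r_i$. By Rouch\'e's theorem, $f_N$ has a zero $z_i'$ inside this circle. If $z_i$ is real, $z_i'$ can be taken real. Indeed, $f_N$ has the sign of $f$ at $z_i\pm r_i$, and either these two signs differ or (\ref{sign}) applies.

On $|z-z_i|\le2r_i$ we have $|f_N|=O(|z_i|^N)$, so $p_N(1/z)$ is bounded there independently of $N$. By the Schwarz lemma, there is a $\theta\in(0,1)$, independent of $N$, such that $|p_N(1/z)|<\eta$ whenever $|z-z_i'|<\theta r_i$.

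Take the box centered at $\zeta$ with half-side $2r_i$ in the real coordinates of $z_i$. We have shown that a fixed fraction of this box misses $G$. These boxes shrink to $\zeta$, so $G$ is null by Theorem \ref{known}(iv).
\end{proof}

For almost every plant of the two kinds in Theorem \ref{null}, a controller for all of $\mathcal H$ thus exists if and only if (\ref{cond}) holds. Since $\det A=e^{T\operatorname{tr}F}$, Theorems \ref{upper} and \ref{null} give the first half of (\ref{period}). Theorem \ref{lower} and parts (i) and (ii) of Theorem \ref{known} give the second half.

\section{An Application to Continuous Odd Nonlinearities}

Section IV of \cite{SS} considers nonlinearities that are only continuous and odd. Without (H3), no table of a size chosen in advance need be accurate. For oscillators we avoid this difficulty by using a single large value of $h$ together with a table on a fixed interval.

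Let $n=2$ and let $A$ have a nonreal eigenvalue $\lambda=1/z$. A left eigenvector, normalized to take the value $1$ on $b$, turns (\ref{sys}) into
\begin{equation}
x_{t+1}=\lambda x_t+h(u_t),\qquad x_t\in\C. \label{osc}
\end{equation}
Condition (\ref{cond}) becomes $z\in\mathcal M$. Put $K=E-E=\{\sum_{j\ge1}c_jz^j:\ c_j\in\{-1,0,1\}\}$.

\begin{lemma}\label{disc}
If $z\in\mathcal M$ and $(\arg z)/\pi$ is irrational, then $K$ contains a disc $\{|v|\le r\}$ with $r>0$.
\end{lemma}

\begin{proof}
The set $E$ is connected and contains the noncollinear points $0,z,z^2$. By Theorem \ref{known}(iii), $K$ contains a disc with some center $a$ and radius $2\eta$, and we may assume $|a|>2\eta$. Suppose $0<|v|\le\eta$ and the unit vectors $v/|v|$ and $a/|a|$ differ by less than $\eta/|a|$. Some positive integer multiple of $v$ lies in that disc, so $v\in K$ by Theorem \ref{known}(iii). Thus $K$ contains a sector with vertex $0$. Since $zK\subset K$ and the rotation is irrational, finitely many images of this sector cover a neighborhood of $0$.
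\end{proof}

\begin{theorem}\label{cont}
Suppose the plant (\ref{osc}) lies in $\mathcal O$ and $(\arg\lambda)/\pi$ is irrational. Then one controller achieves $x_t\to0$ for every $x_0$ and every continuous odd $h$ satisfying (H1). Consequently, for almost every $\lambda$ with $|\lambda|>1$, such a controller exists if and only if $1/\lambda\in\mathcal M$.
\end{theorem}

\begin{proof}
Take $r$ from Lemma \ref{disc} and a word $p$ with $|p(\lambda)|<r|z|^2$. Put $C=\max\{1,|\lambda|/(r(1-|z|))\}$. The controller first tries $U=1,2,\dots$ until $h(U)\ne0$. It then starts a table with nodes $\pm U$ and values $\pm h(U)$, and keeps this table forever.

Given $e\in\C$, there are unique real $v_0,v_1$ with $\lambda^2e+\lambda v_0+v_1=0$. They depend linearly on $e$, so the controller can fix $s>0$ such that both are admissible whenever $|e|\le s$. A \emph{correction} of $e$ serves $v_0$ and then $v_1$. If $e$ is the deviation of the state from a trajectory of the unforced system, the deviation after the correction is $\lambda d_0+d_1$, where $d_0,d_1$ are the two errors.

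The controller stores an amplitude $\hat u$ and the value $H=h(\hat u)$, both initially $0$. It works in blocks. A block that begins at time $t$ in state $x$ has one of three types.
\begin{itemize}
\item[(a)] If $|x|\le s$, correct $x$.
\item[(b)] If $s<|x|\le r|z|^2|H|$, perform the cancellation described next.
\item[(c)] Otherwise, apply $p$ at the new amplitude $\hat u=(t+1)(1+|x|)$ and update $H$.
\end{itemize}

In case (b), let $m\ge1$ be the largest integer with $|\lambda^{2m}x|\le r|H|$. By Lemma \ref{disc},
\[
\lambda^{2m}x=-H\sum_{j\ge1}c_jz^j\qquad\text{for some }c_j\in\{-1,0,1\}.
\]
Let $\ell\ge1$ be least with $C|z|^\ell|x|\le s$, and put $\tilde x=-z^{2m}H\sum_{j=1}^{\ell}c_jz^j$. Maximality of $m$ gives $|z^{2m}H|<|\lambda|^2|x|/r$. Hence
\begin{equation}
|x-\tilde x|\le C|z|^\ell|x|\le s,\qquad |\lambda|^\ell\le C|\lambda||x|/s. \label{trunc}
\end{equation}
Perform $m$ successive corrections of the deviation from the unforced trajectory that starts at $\tilde x$. End the block early if the deviation exceeds $s$ before one of these corrections. Otherwise finish with the inputs $c_1\hat u,\dots,c_\ell\hat u$. If $e$ is the deviation after the last correction, the final state is
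\begin{equation}
\lambda^\ell(\lambda^{2m}\tilde x+e)+H\sum_{j=1}^{\ell}c_j\lambda^{\ell-j}=\lambda^\ell e. \label{final}
\end{equation}

By (H1) and (\ref{word}), every sufficiently late block of type (c) ends with $|x|\le r|z|^2|H|$, so it is followed by type (a) or (b). Each of these contains a correction. There are thus infinitely many corrections, and their errors tend to $0$ by Lemma \ref{bisect}.

Eventually every correction leaves $|e|\le s/(2C|\lambda|)$. From then on, by (\ref{trunc}) and (\ref{final}), every block of type (b) runs to its end and at least halves $|x|$. It is therefore followed by type (a) or (b). Every block of type (a) is followed by type (a). So eventually only type (a) occurs. The states at the ends of these blocks tend to $0$ with the errors, and hence so do the intermediate states.

The last assertion follows from Theorems \ref{lower} and \ref{null}.
\end{proof}

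\section{Examples of Plants on Both Sides of the Limit}

\begin{example}\rm
The constant $2$ is sharp in every order. Let $a>2$ and take a plant with characteristic polynomial $\lambda^n+(-1)^na$. It has no negative eigenvalue, so it arises by sampling. We have $|\det A|=a$ and $A^n=\pm aI$. In the basis $b,A^{-1}b,\dots,A^{1-n}b$, the first coordinate of the left side of (\ref{cond}) is at least $1-\sum_{k\ge1}a^{-k}>0$. Thus Theorem \ref{lower} applies.
\end{example}

\begin{example}\rm
A more unstable plant can be the easier one. By the previous example, no controller for $\mathcal H$ exists when the eigenvalues are $\pm i\sqrt{2.1}$. Now let $\lambda\approx0.933+1.132i$ be a root of the word $\lambda^4-\lambda^3+\lambda^2+\lambda+1$. The oscillator (\ref{osc}) has $\det A\approx2.154$ and lies in $\mathcal O$. The dither $u,-u,u,u,u$ measures an odd $h$ at any amplitude and leaves no trace in the state.

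The growth in $n$ of the necessary bound in (\ref{period}) is also real. The Rudin--Shapiro polynomials of length $N=2^k$ are words up to sign, and the product of their roots outside the unit circle has modulus at least $c\sqrt N$ for an absolute $c>0$ \cite{Erd}. A plant with these roots as eigenvalues lies in $\mathcal O$ and has $|\det A|\ge c\sqrt N\ge c\sqrt n$.
\end{example}

\begin{example}\rm
Slower sampling can help. Bandt \cite{Bandt} proved that $\mathcal M$ has a hole. By \cite[Thm.~9.1.1]{CKW}, there is a point $z_*\approx0.372+0.519i$ that is a limit of points outside $\mathcal M$ and is surrounded by arbitrarily small loops in the interior of $\mathcal M$. Choose such a loop and a point $e^{-\mu}\notin\mathcal M$ inside it. The spiral $e^{-\mu T}$ meets the loop at some $T=T_2>1$.

The conditions $e^{-\mu}\notin\mathcal M$ and $e^{-\mu T_2}\in\operatorname{int}\mathcal M$ are open in $\mu$. By Theorem \ref{null}, we can adjust $\mu$ so that the oscillator with poles $\mu,\bar\mu$, sampled at period $T_2$, lies in $\mathcal O$. It then has a controller for all of $\mathcal H$ at period $T_2$, and none at period $1$. Both sampled plants are controllable, and $T_2$ can be arbitrarily close to $1$.
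\end{example}

\section{Robustness to Even Terms and Polynomial Approximation}

Even terms of lower order are harmless. The test system
\[
\dot x=x+0.1(u+u^3+u^5)+\epsilon(u^2+u^4)
\]
of \cite[Sec.~VI]{SS} has its nonlinearity in $\mathcal H$ for every $\epsilon$. For each $T<\ln2$, one controller therefore drives it to zero for all $\epsilon$ and all initial states.

Hypothesis (H2) cannot simply be dropped. In the proof of Theorem \ref{lower}, let $\phi_k$ vanish on the half-line that does not contain $u_{t_k}$. The same proof then applies to smooth $h$ with $h(0)=0$ and $1\le h'\le L$, with $\gamma$ now a minimum over $c_j\in\{0,1\}$. If $A$ has a real eigenvalue $\lambda>1$, then $1+\sum c_j\lambda^{-j}\ge1$, so $\gamma>0$. Thus, when $F$ has a real unstable pole and no symmetry is assumed, no sampling period serves all slope ranges.

The limit cannot be detected by testing convergence on polynomials alone. Without disturbances, every plant has one controller for all nonzero odd polynomials. In stage $i$, apply $u=1,\dots,i$ and interpolate an odd polynomial $\hat h$ of degree at most $2i-1$. Then choose $u_t$ with $\hat h(u_t)=\kappa x_t$. Pass to stage $i+1$ if $\hat h=0$ or if a recorded value differs from $\kappa x_t$. Once $2i-1\ge\deg h$ the interpolation is exact. So some stage never ends, and the state reaches zero.

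Outside $\mathcal C$, however, no controller has bounded overshoot over these polynomials, even under slope bounds. Take $h$ from Theorem \ref{lower}, a time $t$ at which $|x_t|$ is as large as desired, and an interval $[-U,U]$ containing all earlier inputs. Approximate $h$ in $C^1[-U,U]$ by odd polynomials. Add the odd interpolant of the error at those finitely many inputs, which tends to $0$ in $C^1[-U,U]$. This gives an odd polynomial with slope in $[\frac12,2L]$ on $[-U,U]$ that produces the same $x_t$. At a fixed sampling period, stabilizability therefore does not pass from odd polynomials to their limits.

\section{Conclusions}

For a linear plant with unstable poles, oddness of the input nonlinearity permits a sampling period that is independent of its slope range or degree. Condition (\ref{cond}) is necessary for this in every order. It is sufficient for almost every plant that has order two or at most one real eigenvalue.

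We have not decided the individual plants in $\mathcal C\setminus\mathcal O$, nor shown that they form a null set when $n\ge3$ and several eigenvalues are real. The lower bound concerns deterministic controllers. The controllers constructed here use the exact linear model and give convergence with no uniform bound on the transient. Their role is to show where the limit lies.

\end{document}
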